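# Interval data minmax regret problems with small regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a solution of max regret at most $k$ when the weights lie in intervals with nonnegative integer bounds. Escoffier, Monnot and Spanjaard solved it in time $O(n^2m^k)$ for shortest paths and bipartite perfect matchings, and asked whether it is polynomial for fixed $k$ for spanning trees and general perfect matchings. We show that $(O(m/k))^k$ calls to a solver of the standard problem suffice for every 0-1 problem on $m\ge k$ elements. For spanning trees we obtain time $O(46^k\,m\log m)$. For shortest paths we halve the exponent, to $f(k)\,m^{k/2+O(1)}$, and we show that the path and matching problems are W[1]-hard in $k$. We also prove the conjecture of the same authors that the shortest path and bipartite matching problems are pseudopolynomial in graphs of bounded treewidth.

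*Key words:* Robust optimization; Interval data; Parameterized complexity; Shortest path; Spanning tree; Perfect matching

## 1. Introduction

When each weight of an optimization problem is known only to lie in an interval, the minmax regret criterion asks for a solution that is never far from optimal. We consider the resulting versions of the directed shortest path problem (RSP), the minimum spanning tree problem (RST), and the minimum weight perfect matching problem in general graphs (RPM) and in bipartite graphs (RBPM). All four are NP-hard [1,8]. Optimizing the midpoints of the intervals gives a 2-approximation [9], and inapproximability bounds have recently been obtained [11,14]. This paper is about exact algorithms.

Formally, let $E$ be a set of $m$ elements and let $\mathcal F\subseteq 2^E$ be a nonempty family of feasible solutions. In the graph problems, $E$ is the edge set of a graph $G=(V,E)$ with $n$ vertices. Each $e\in E$ has an interval $[l_e,u_e]$ with nonnegative integer bounds. A *scenario* $w$ picks a weight $w_e$ in each interval. We write $w(X)=\sum_{e\in X}w_e$ and $opt(w)=\min_{Y\in\mathcal F}w(Y)$. The *max regret* of $X\in\mathcal F$ is
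$$R(X)=\max_w\,\bigl(w(X)-opt(w)\bigr).$$
Given an integer $k\ge1$, a solution is *good* if $R(X)\le k$. The *$k$-regret problem* is to find a good solution or report that none exists. (The midpoint algorithm settles the case $k=0$.) Arithmetic operations have unit cost.

Escoffier, Monnot and Spanjaard [4] solved the $k$-regret problem in time $O(n^2m^k)$ for RSP and RBPM. Their argument fails for RST and RPM, and they left open whether these problems are polynomial for fixed $k$. To our knowledge, their bounds have not been improved and their question has remained open. The closest later result is by Kumabe [13], who gives fixed-parameter algorithms for Hamming center problems over many combinatorial families. This covers RST when every interval is $[0,1]$. Our results allow arbitrary intervals, and all our algorithms are deterministic. In the table, $\gamma$ is an absolute constant and $k\le m$.

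| Problem | Bound in [4] | This paper |
|---|---|---|
| any family $\mathcal F$ | none | $(\gamma m/k)^k$ solver calls |
| RST | open | $O(46^k\,m\log m)$ |
| RSP | $O(n^2m^k)$ | $f(k)\,m^{k/2+O(1)}$, and W[1]-hard |
| RBPM | $O(n^2m^k)$ | $(\gamma m/k)^k\,m^{O(1)}$, and W[1]-hard |
| RPM | open | $(\gamma m/k)^k\,m^{O(1)}$, and W[1]-hard |

Thus all four problems are in XP, and unless FPT = W[1], RST is the only one in FPT. Section 2 gives the general algorithm and a black-box lower bound that matches it up to a factor $2^{O(k)}$. Section 3 treats spanning trees and matroids. Section 4 contains the algorithm for RSP and the hardness results. Section 5 proves the treewidth conjecture of [4].

## 2. Upper bounded minmax regret in arbitrary problems

In this section, $\mathcal F$ is accessed only through a *solver*, which returns an optimal solution for a given scenario.

Put $d_e=u_e-l_e$, $c_e=(l_e+u_e)/2$ and $N=\{e:d_e>0\}$. Throughout the paper, $M$ is a fixed optimal solution for the midpoint scenario $c$. For any $Z\subseteq E$, feasible or not, let $w^Z$ be the scenario equal to $u$ on $Z$ and to $l$ elsewhere. For $X,Y\subseteq E$, define
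$$\rho(X,Y)=d(X\triangle Y),\qquad D(X,Y)=u(X\setminus Y)-l(Y\setminus X).$$
The number $D(X,Y)$ is the maximum of $w(X)-w(Y)$ over all scenarios, and it is attained at both $w^X$ and $w^{E\setminus Y}$. Hence $R(X)=\max_{Y\in\mathcal F}D(X,Y)=u(X)-opt(w^X)$. By integrality, $|(X\triangle Y)\cap N|\le\rho(X,Y)$. Comparing the contributions of each element gives
$$D(X,Y)=c(X)-c(Y)+\tfrac12\rho(X,Y),\tag{1}$$
$$D(X,Z)+D(Z,Y)=D(X,Y)+d\bigl((X\triangle Z)\cap(Y\triangle Z)\bigr).\tag{2}$$

The first lemma is a form of the midpoint analysis of [9].

**Lemma 1** *If $X$ is good, then $\frac12\rho(X,M)\le D(X,M)\le k$, $c(X)\le c(M)+k$, and $R(M)\le2k$.*

**Proof.** The first two assertions follow from (1) and $c(M)\le c(X)$. For the same reason, $D(M,X)\le\frac12\rho(X,M)\le k$. By (2), $D(M,Y)\le D(M,X)+D(X,Y)\le 2k$ for all $Y\in\mathcal F$. □

From now on we assume $R(M)\le 2k$, since otherwise there is no good solution. The next lemma turns partial knowledge of a good solution into a good solution. For $Z\subseteq E$, let $\widehat Z$ denote an optimal solution for $w^{E\setminus Z}$.

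**Lemma 2** *Let $Z\subseteq E$ and let $Y$ be optimal for $w^Z$. If $X\in\mathcal F$ agrees with $Z$ on $(Y\triangle Z)\cap N$, then $R(\widehat Z)\le R(X)$. In particular, this holds if $\rho(X,Z)=0$.*

**Proof.** Over $\mathcal F$, the solution $\widehat Z$ minimizes $D(\cdot,Z)$ and $Y$ maximizes $D(Z,\cdot)$. Using (2) twice, we get for every $Y'\in\mathcal F$
$$D(\widehat Z,Y')\le D(\widehat Z,Z)+D(Z,Y')\le D(X,Z)+D(Z,Y)=D(X,Y)\le R(X).\qquad\square$$

Trying all sets $Z$ that differ from $M$ in at most $2k$ elements already answers the question of [4]. We now reduce the search radius from $2k$ to $k$. Moving a tentative center toward a distant point, and halving a budget at each round, are ideas from Closest String algorithms [5,15]. Here a worst opponent of the center may differ from it in arbitrarily many elements, so we use a perturbed scenario to keep the branching bounded.

**Lemma 3** *With $2^{O(k)}$ solver calls, one can compute a family $\mathcal Z$ of $2^{O(k)}$ subsets of $E$ such that:*

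*(a) every $Z\in\mathcal Z$ satisfies $Z\triangle M\subseteq N$ and $|Z\triangle M|\le k$;*

*(b) every good $X$ satisfies $\rho(X,Z)\le k$ for some $Z\in\mathcal Z$.*

**Proof.** Start with the family $\{M\}$ and perform one round for each $j=k,\lfloor k/2\rfloor,\lfloor k/4\rfloor,\dots,1$. In round $j$, put $\varepsilon=j/(4k)$. For each current set $Z$, compute an optimal solution $Y$ for the scenario
$$w=(1-\varepsilon)\,w^Z+\varepsilon\,w^{E\setminus Z},$$
and let $Q=(Y\triangle Z)\cap N$. If $|Q|>6k^2/j$, discard $Z$. Otherwise replace $Z$ by all sets $Z\triangle J$ with $J\subseteq Q$ and $|J|\le\lceil j/2\rceil$. The numbers $\lceil j/2\rceil=j-\lfloor j/2\rfloor$ sum to $k$, which gives (a).

Fix a good $X$. Suppose that round $j$ starts with a set $Z$ such that $\rho(X,Z)\le k+j$; by Lemma 1, this is true of the first round. Let
$$\alpha=d\bigl((X\triangle Z)\setminus(Y\triangle Z)\bigr),\qquad \beta=d\bigl((Y\triangle Z)\setminus(X\triangle Z)\bigr).$$
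An element $e\in X\triangle Y$ contributes $\varepsilon d_e$ to $D(X,Y)-(w(X)-w(Y))$ if $Z$ agrees with $X$ on $e$, and $(1-\varepsilon)d_e$ otherwise. Since $w(Y)\le w(X)$,
$$(1-\varepsilon)\alpha+\varepsilon\beta\le D(X,Y)\le k.$$
Hence $\alpha\le k(1+2\varepsilon)=k+j/2$. Also $|Q|\le\beta+\rho(X,Z)\le 4k^2/j+2k\le6k^2/j$, so $Z$ is not discarded.

Take a largest $J\subseteq Q\cap(X\triangle Z)$ with $|J|\le\lceil j/2\rceil$. If $J$ is the whole intersection, then $\rho(X,Z\triangle J)=\alpha$. Otherwise $\rho(X,Z\triangle J)\le k+j-\lceil j/2\rceil$. In both cases this integer is at most $k+\lfloor j/2\rfloor$, and (b) follows by induction.

Finally, $\sum_{i\le j}\binom qi\le(3q/j)^j$ for $1\le j\le q$. So round $j$ multiplies the size of the family by at most $(18k^2/j^2)^j$, which is increasing in $j$ on $(0,k]$. The size therefore never exceeds $\prod_{i\ge0}(18\cdot4^i)^{k/2^i}=72^{2k}$. □

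**Proposition 1** *There is an absolute constant $\gamma$ such that, for every $\mathcal F$ and $1\le k\le m$, the $k$-regret problem can be solved with at most $(\gamma m/k)^k$ solver calls and polynomial work per call. Conversely, if $m\ge k+2$, every deterministic algorithm that accesses an arbitrary $\mathcal F$ only through a solver needs at least $\binom{m-2}{k}\ge(m/(3k))^k$ calls in the worst case.*

**Proof.** For each $Z\in\mathcal Z$ and each $J\subseteq N$ with $|J|\le k$, compute $\widehat{Z\triangle J}$ and its max regret. This takes $2^{O(k)}(3m/k)^k$ calls. If a good solution exists, Lemmas 2 and 3 show that one is found.

For the lower bound, let $E=U\cup\{z,z'\}$ with $|U|=m-2$. The intervals are $[0,1]$ on $U$, $[1,1]$ for $z$ and $[0,k+2]$ for $z'$. For each $k$-subset $T$ of $U$, put into $\mathcal F$ the two solutions $X_T=T\cup\{z\}$ and $Y_T=(U\setminus T)\cup\{z'\}$. Then
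$$D(X_T,X_{T'})\le k,\qquad D(X_T,Y_{T'})=|T\cap T'|+1,\qquad D(Y_T,X_{T'})\ge k+1.$$
So $\mathcal F$ has no good solution, whereas $X_T$ is good in $\mathcal F\setminus\{Y_T\}$. If an algorithm makes fewer than $\binom{m-2}k$ calls on $\mathcal F$, some $Y_T$ is never returned. All the answers it receives are then also valid for $\mathcal F\setminus\{Y_T\}$, so it errs on one of the two families. □

Any further decrease of the exponent must therefore use the structure of the problem.

## 3. Upper bounded minmax regret in spanning trees

In a matroid, changing one weight changes an optimal base by at most one exchange. With Lemma 2, this means that only $O(k)$ elements need to be examined along any branch of a search.

**Proposition 2** *If $\mathcal F$ is the set of bases of a matroid, the $k$-regret problem can be solved with $O(46^k)$ runs of the greedy algorithm. For RST, this takes time $O(46^k\,m\log m)$.*

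**Proof.** We use two standard exchange facts.

(i) *Some optimal base $Y$ for $w^M$ satisfies $|Y\triangle M|\le4k$.* A base that is not optimal admits an improving exchange, which gains at least 1. Starting from $M$, at most $R(M)\le2k$ such exchanges are possible.

(ii) *If $Y$ is optimal and the weight of a single element $e$ changes, then either $Y$ or some base $Y\triangle\{e,e'\}$ is optimal afterwards.* Indeed, $Y$ remains best among the bases that agree with it on $e$. Suppose that a new optimum $Y'$ is strictly lighter than $Y$, so that $e\in Y\triangle Y'$. By symmetric exchange, there is $e'\in Y\triangle Y'$ such that $Y\triangle\{e,e'\}$ and $Y'\triangle\{e,e'\}$ are bases. The second agrees with $Y$ on $e$, so it is no lighter than $Y$. Hence the first is no heavier than $Y'$.

The greedy algorithm finds the bases in (i) and (ii) if it breaks ties in favor of the previous base, because it then returns an optimal base closest to that one.

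We build a binary search tree. A node holds a set $Z$, an optimal base $Y$ for $w^Z$, and a set of *examined* elements. An unexamined element of $(Y\triangle Z)\cap N$ is *open*. At the root, $Z=M$, $Y$ is given by (i), and nothing is examined. A node is a leaf if it has no open element, or if $2k$ flips (defined below) have been made on the way to it. At a leaf, we test whether $\widehat Z$ is good. At any other node, we mark one open element $e$ as examined and create two children:

- *keep:* leave $Z$ and $Y$ unchanged;
- *flip:* replace $Z$ by $Z\triangle\{e\}$ and update $Y$ by (ii).

Let $X$ be good, and follow the branch that flips $e$ exactly when $e\in X\triangle Z$. On this branch, $Z$ agrees with $X$ on all examined elements. Each flip decreases $\rho(X,Z)$, which is initially at most $2k$. At the leaf, either no element is open or $\rho(X,Z)=0$. In both cases $\widehat Z$ is good by Lemma 2.

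The root has at most $4k$ open elements. A keep decreases their number by one. A flip does not increase it, since $e$ is no longer open and only $e'$ can become open. Each branch thus has at most $4k$ keeps and $2k$ flips, and there are at most $\binom{6k}{2k}\le(27/4)^{2k}<46^k$ leaves. Each node needs a constant number of greedy runs. □

The single exponential dependence on $k$ is optimal under the Exponential Time Hypothesis (ETH). When all intervals are $[0,1]$, RST is the central spanning tree problem, which requires time $2^{\Omega(n)}$ under ETH [14]. Its minmax regret is less than $n$, so time $2^{o(k)}m^{O(1)}$ would contradict ETH.

## 4. Upper bounded minmax regret in shortest paths

Now $\mathcal F$ is the set of simple paths from $s$ to $t$ in a digraph. We may assume that there are no loops and that every vertex is reachable from $s$.

We meet in the middle, as in [6], by listing candidates for the two halves of a good path. The difficulty is that the regret is not a sum over the two halves, because the best alternative path depends on both. We first express this dependence through a small cut. Flow-augmentation then reduces it to $O(k)$ comparisons of integers.

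In the auxiliary digraphs below, each arc has capacity 1 or $\infty$. A *cut* is a set of arcs of capacity 1 that meets every path from a source $\sigma$ to a sink $\tau$. We use the following result of Kim, Kratsch, Pilipczuk and Wahlström.

**Flow-augmentation theorem** [12, Theorem 1.2]. *Given such a digraph $H$ and an integer $\kappa$, one can compute in time $2^{O(\kappa^4\log\kappa)}|H|^{O(1)}$ a family of digraphs, each obtained from $H$ by adding arcs of infinite capacity, such that every inclusion-minimal cut of $H$ of size at most $\kappa$ is a minimum cut in one of them.*

Write $M_N=M\cap N$ and $z^+=\max\{z,0\}$. For $x\in\mathbb Z^V$ and an arc $e=(v,v')$, write $x(e)=x_{v'}-x_v$.

**Lemma 4** *In time polynomial in $m$ and $k$, one can build a digraph $H$ with the following properties. Each arc of capacity 1 is a copy of one arc of $G$, and each arc of $G$ has at most $6k$ copies. For a cut $C$, let $C_e$ be the number of copies of $e$ in $C$, and put $C[T]=\sum_{e\in T}\min\{C_e,d_e\}$. Then, for every $A\subseteq N$ and every cut $C$,*
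$$w^A(M)-opt(w^A)\le|C|-C[A\triangle M_N].\tag{3}$$
*If $A=X\cap N$ for a good path $X$, equality holds for some inclusion-minimal cut of size at most $2k$.*

**Proof.** For $x\in\mathbb Z^V$, let $\nu_e(x)=(x(e)-l_e)^+$ if $e\notin M$, and $\nu_e(x)=(u_e-x(e))^+$ if $e\in M$. With $T=A\triangle M_N$, define
$$\begin{aligned}\Phi(x)&=\sum_{e\notin M}(x(e)-w^A_e)^++\sum_{e\in M}(w^A_e-x(e))^+\\&=\sum_{e\notin T}\nu_e(x)+\sum_{e\in T}(\nu_e(x)-d_e)^+.\end{aligned}\tag{4}$$
The numbers $x(e)$ sum to $x_t-x_s$ along any $Y\in\mathcal F$. Therefore
$$w^A(M)-w^A(Y)=\sum_{e\in M\setminus Y}(w^A_e-x(e))+\sum_{e\in Y\setminus M}(x(e)-w^A_e)\le\Phi(x).$$
So $w^A(M)-opt(w^A)\le\Phi(x)$. Equality holds when $x$ is the vector of distances from $s$ under $w^A$, since then $x(e)\le w^A_e$ for all $e$.

Let $y$ be the vector of distances from $s$ under $w^M$. For $e=(v,v')$, put
$$(p_e,q_e,a_e)=\begin{cases}(v,\ v',\ l_e-y(e))&\text{if }e\notin M,\\(v',\ v,\ y(e)-u_e)&\text{if }e\in M.\end{cases}$$
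Then $\nu_e(y+\delta)=(\delta_{q_e}-\delta_{p_e}-a_e)^+$ for all $\delta\in\mathbb Z^V$. Outside $M$, the numbers $a_e$ are nonnegative. On $M$, they are nonpositive and sum to $-R(M)$. Hence $a_e\ge-2k$ for all $e$.

The vertices of $H$ are $\sigma$, $\tau$ and the pairs $(v,j)$ with $v\in V$ and $-2k\le j<2k$. By convention, $(v,j)$ means $\sigma$ if $j\ge2k$ and $\tau$ if $j<-2k$. For $-2k\le j<2k$, there is an arc $(v,j)\to(v,j+1)$ of infinite capacity. The copies of $e$ are the arcs
$$(p_e,j)\to(q_e,j+a_e),\qquad -2k\le j<2k-a_e,$$
and there are at most $6k$ of them.

Consider the vertex sets that contain $\sigma$, avoid $\tau$, and are left by no infinite arc. They are exactly the sets $S_\delta=\{(v,j):j\ge\delta_v\}$ with $\delta\in\{-2k,\dots,2k\}^V$. The copy of $e$ with index $j$ leaves $S_\delta$ if and only if $\delta_{p_e}\le j<\delta_{q_e}-a_e$. So exactly $\nu_e(y+\delta)$ copies of $e$ leave $S_\delta$.

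For any cut $C$, the set reachable from $\sigma$ in $H-C$ is some $S_\delta$, and then $\nu_e(y+\delta)\le C_e$ for all $e$. Replacing $\nu_e$ by $C_e$ in the last line of (4) gives $|C|-C[T]$. This proves (3).

Now let $X$ be good and $A=X\cap N$, and let $x$ be the distance vector under $w^A=w^X$. For all $v$ we have $|x_v-y_v|\le\rho(X,M)\le2k$. The arcs leaving $S_{x-y}$ therefore form a cut with equality in (3). Moreover $\Phi(x)=R(X)-D(X,M)\le k-\frac12\rho(X,M)$ by Lemma 1. The size of this cut is thus
$$\sum_e\nu_e(x)\le\Phi(x)+d(T)\le k+\tfrac12\rho(X,M)\le2k.$$
Passing to a minimal subcut cannot increase the right side of (3), so equality is preserved. □

Next we show that a good path can be split evenly. Let $e_1,\dots,e_r$ be the arcs of $M_N$ in their order along $M$. Call a partition $(M_1,M_2)$ of $M_N$ *regular* if, for some $0\le j\le r$,
$$\{e_i:i\le j-2k\}\subseteq M_1\subseteq\{e_i:i\le j\}.$$
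There are at most $(m+1)4^k$ regular partitions.

**Lemma 5** *Let $X$ be a good path, let $T=(X\triangle M)\cap N$, and let $W$ be a set with $|T\setminus W|\le k$. There are a regular partition $(M_1,M_2)$ and a splitting of $X$ into a prefix $X_1$ and a suffix $X_2$ such that $X_i\cap M_N\subseteq M_i$, the sets $T_i=(X_i\cap N)\triangle M_i$ partition $T$, and $|T_i\setminus W|\le\lceil k/2\rceil$ for $i=1,2$.*

**Proof.** List the arcs of $X\cap N$ in their order along $X$. This list has the following property:

$(*)$ if $i<j$ and $e_j$ precedes $e_i$, then $j-i<2k$.

Indeed, the prefix of $X$ ending with $e_j$ and the suffix starting with $e_i$ then share no arc. Under $c$, they are no shorter than the corresponding prefix and suffix of the shortest path $M$. These two subpaths cover $M$, and both contain $e_i,\dots,e_j$, each of which has $c$-weight at least $1/2$. So $c(X)\ge c(M)+(j-i+1)/2$, and Lemma 1 gives $(*)$.

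Insert the arcs $e_j\in M_N\setminus X$ into the list one at a time. Place $e_j$ just before the first listed $e_{j'}$ with $j'>j$, or at the end if there is none. No larger index then precedes $e_j$, and any smaller index that follows $e_j$ also follows $e_{j'}$. Hence $(*)$ is preserved.

The final list contains $T$. Cut it into two parts, each containing at most $\lceil k/2\rceil$ arcs of $T\setminus W$. Let $M_i$ be the set of arcs of $M_N$ in part $i$. Split $X$ so that $X_i\cap N$ lies in part $i$. Then $T_i$ is the set of arcs of $T$ in part $i$. The partition is regular by $(*)$, taking for $j$ the largest index in $M_1$, or $0$ if $M_1$ is empty. □

**Proposition 3** *For RSP, the $k$-regret problem can be solved in time $2^{O(k^4\log k)}\,m^{k/2+O(1)}$.*

**Proof.** We try every *frame*, which consists of a set $Z\in\mathcal Z$ from Lemma 3, a regular partition $(M_1,M_2)$ and a vertex $v$. Put $W=Z\triangle M$. For $i=1,2$, the list $\mathcal L_i$ consists of all pairs $(T_i,K_i)$ such that:

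- $T_i\subseteq N\setminus M_{3-i}$ and $|T_i\setminus W|\le\lceil k/2\rceil$;
- $K_i$ is a set of copies in $H$ of arcs of $T_i$, with at most $d_e$ copies of each $e$.

Since $|W|\le k$ and $|T_i|\le2k$, each list has at most $L=2^{k+12k^2}(m+1)^{\lceil k/2\rceil}$ entries.

For an entry, put $A_i=M_i\triangle T_i$. Let $\mu_i$ be the minimum $u$-cost of a nonnegative integer flow of value 1 in $G$ that is at least 1 on every arc of $A_i$. The flow goes from $s$ to $v$ if $i=1$, and from $v$ to $t$ if $i=2$. It has no upper capacities, may contain cycles, and is a circulation if its two ends coincide. Thus $\mu_i$ is computable in polynomial time. We drop the entries that have no such flow, and give the others the score
$$g_i=\mu_i-d(A_i\cap M)-|K_i|.$$
We look for one entry in each list and a cut $C$ of $H$ such that
$$K_1\cup K_2\subseteq C\qquad\text{and}\qquad g_1+g_2+|C|-l(M)\le k.\tag{5}$$
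The proof has three steps: (i) any solution of (5) yields a good path; (ii) if a good path exists, then for some frame (5) holds with a minimal cut of size at most $2k$; (iii) in that case a solution of (5) can be found within the stated time.

*Proof of (i).* For every $P\in\mathcal F$ and $A\subseteq E$, we have $opt(w^P)\ge opt(w^A)-d(A\setminus P)$. Since $d\le u$, this gives
$$R(P)\le u(P\cup A)-opt(w^A).\tag{6}$$
Let $A=A_1\cup A_2$ and $B=A_1\cap A_2$. As $T_i$ avoids $M_{3-i}$, we have $A\triangle M_N=T_1\cup T_2$, $B=T_1\cap T_2$ and $B\cap M=\emptyset$. The sum of the two flows contains a simple $s$–$t$ path $P$ in its support. This sum is at least 1 on $P\cup A$ and at least 2 on $B$, so
$$u(P\cup A)\le\mu_1+\mu_2-d(B).$$
We also have
$$|K_1|+|K_2|\le C[T_1]+C[T_2]\le C[T_1\cup T_2]+d(B),$$
$$w^A(M)=l(M)+d(A_1\cap M)+d(A_2\cap M).$$
Combining these relations with (6) and (3),
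$$\begin{aligned}R(P)&\le\mu_1+\mu_2-d(B)+|C|-C[T_1\cup T_2]-w^A(M)\\&\le g_1+g_2+|C|-l(M)\le k.\end{aligned}$$

*Proof of (ii).* Let $X$ be good, $A=X\cap N$ and $T=A\triangle M_N$. Choose $Z\in\mathcal Z$ with $\rho(X,Z)\le k$. Then $T\setminus W\subseteq(X\triangle Z)\cap N$ has at most $k$ elements. Lemma 5 supplies the regular partition, the sets $T_i$, and the vertex $v$ at which $X$ is split. We have $A_i=X_i\cap N$, so $\mu_i\le u(X_i)$. Let $C$ be the minimal cut given by Lemma 4. Let $K_i$ consist of $\min\{C_e,d_e\}$ copies in $C$ of each $e\in T_i$. Then
$$g_1+g_2+|C|-l(M)\le u(X)-w^A(M)+|C|-C[T]=u(X)-opt(w^A)=R(X)\le k.$$

*Proof of (iii).* Apply flow-augmentation to $H$ with $\kappa=2k$. Consider each resulting digraph $H'$ whose maximum flow value $h$ is at most $2k$. Every cut of $H'$ is a cut of $H$, and the cut in (ii) is a minimum cut of some such $H'$. It therefore suffices to solve (5) over the minimum cuts of $H'$.

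Fix a maximum flow in $H'$ made of simple paths $P_1,\dots,P_h$. The minimum cuts are exactly the sets of arcs leaving a vertex set that contains $\sigma$, avoids $\tau$, and is closed under reachability in the residual graph [18]. For an arc set $K$, let $S(K)$ be the set of vertices residually reachable from $\sigma$ or from a tail of an arc of $K$. Then $K$ lies in a minimum cut if and only if $S(K)$ contains neither $\tau$ nor a head of an arc of $K$. Discard the entries whose set $K_i$ fails this test.

For a remaining set $K$, every arc of $K$ is saturated, so it lies on some $P_j$. The set $S(K)$ meets each $P_j$ in an initial segment, because flow paths can be traversed backwards in the residual graph. Let $\alpha_j(K)$ be the position of the last vertex of this segment. Let $\beta_j(K)$ be the position of the first vertex of $P_j$ that is $\tau$ or a head of an arc of $K$. Since $S(K_1\cup K_2)=S(K_1)\cup S(K_2)$, two remaining entries satisfy (5) with a minimum cut of $H'$ if and only if
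$$\alpha_j(K_1)<\beta_j(K_2),\quad\alpha_j(K_2)<\beta_j(K_1)\quad(1\le j\le h),\qquad g_1+g_2\le k+l(M)-h.$$
For a fixed entry of $\mathcal L_2$, this is an orthogonal range query on $\mathcal L_1$ in dimension $2h+1$. Standard range searching [2] answers all these queries in total time $L(\log L)^{O(k)}$.

There are $2^{O(k)}m^2$ frames and $2^{O(k^4\log k)}m^{O(1)}$ digraphs $H'$. Since $(\log L)^{O(k)}\le k^{O(k)}m$, the time bound follows. □

Unlike for RST, the parameter cannot be removed from the exponent unless FPT = W[1]. Our reduction encodes a value by the place at which a path is cut, a device known from hardness proofs for cut problems such as [17].

**Proposition 4** *The $k$-regret problem is W[1]-hard in $k$ for RSP, even in acyclic digraphs whose only intervals are $[0,1]$ and $[1,1]$. It is W[1]-hard for RBPM, and hence for RPM, even if the only intervals are $[0,0]$, $[0,1]$ and $[1,1]$. Under ETH, none of these cases can be solved in time $f(k)\,m^{o(k/\log k)}$.*

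**Proof.** We reduce from constraint satisfaction with $h$ binary constraints over the domain $\{1,\dots,q\}$. This problem is W[1]-hard in $h$, as it expresses Clique. Under ETH, it has no algorithm with running time $f(h)\,q^{o(h/\log h)}$ (Marx [16], stated there for Partitioned Subgraph Isomorphism).

We first rewrite the instance with $p=4h$ variables $x_1,\dots,x_p$. A constraint on $(\xi,\xi')$ receives four consecutive variables, meant to equal $q+1-\xi$, $\xi$, $\xi'$ and $q+1-\xi'$. Both this meaning and the constraint itself are enforced by relations $(x_i,x_{i+1})\in Q_i$, where $Q_i$ is the complete relation between two different groups. For any two occurrences of an original variable $\xi$, we add two *comparisons* $x_i\le x_{i'}$ with $i<i'$. One is between the two copies of $\xi$, and the other is between the two copies of $q+1-\xi$. Together they force the occurrences to be equal, so the new instance is equivalent to the old one.

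Put $k=2p$ and build a digraph from the following arcs.

- For each $i\le p$, there is a *rail* $s,a_{i1},b_{i1},\dots,a_{iq},b_{iq},t$. Its arcs $(a_{ij},b_{ij})$ have interval $[0,1]$. Its other arcs are *heavy*, which means that they have interval $[0,k+2]$.
- The arcs $(s,a_{1j})$ and $(b_{pj},t)$ for all $j$, and $(b_{ij},a_{i+1,j'})$ for $(j,j')\in Q_i$, have interval $[1,1]$.
- For each comparison $x_i\le x_{i'}$ and each $j$, there is a heavy arc $(a_{ij},a_{i'j})$.
- A direct arc $(s,t)$ has interval $[1,k+2]$.

Ordering the inner vertices rail by rail shows that the digraph is acyclic. The direct arc has regret $k+2$ against a rail. A path containing a heavy arc has regret at least $k+1$ against the direct arc. The remaining paths have the form
$$s,\ a_{1x_1},\ b_{1x_1},\ \dots,\ a_{px_p},\ b_{px_p},\ t,$$
where $x$ satisfies all the relations $Q_i$. In its worst case scenario, such a path has weight $k+1$ and the direct arc has weight 1. So the path is good if and only if this scenario has no $s$–$t$ path of weight 0.

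Suppose that a comparison is violated, so that $x_i>x_{i'}$. Follow rail $i$ to $a_{ix_i}$, cross to $a_{i'x_i}$, and follow rail $i'$ to $t$. This path has weight 0. If instead all comparisons hold, no arc of weight 0 leaves the set $\{s\}\cup\{a_{ij}:j\le x_i\}\cup\{b_{ij}:j<x_i\}$. Thus a good path exists if and only if the instance is satisfiable, and $k=8h$.

To restrict the intervals, subdivide each heavy arc into $k+2$ arcs $[0,1]$. Subdivide the direct arc into one arc $[1,1]$ and $k+1$ arcs $[0,1]$. This changes no regret.

For RBPM we apply the classical transformation of paths into matchings. Take a vertex $v^+$ for each $v\ne t$ and a vertex $v^-$ for each $v\ne s$. Each arc $(v,z)$ gives an edge $v^+z^-$ with the same interval, and each $v\notin\{s,t\}$ gives an edge $v^+v^-$ with interval $[0,0]$. Since the digraph is acyclic, perfect matchings correspond bijectively to $s$–$t$ paths, with equal weights in every scenario. □

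We do not know whether the exponent $k/2$ can also be reached for RBPM or RPM.

## 5. Upper bounded treewidth

RSP is NP-hard but pseudopolynomial in series-parallel graphs [10]. In [4], RSP and RBPM are shown to be pseudopolynomial when both the treewidth and the maximum degree are bounded, and the degree bound is conjectured to be unnecessary. We use the same formulations by potentials, which are due to [7,8], with two changes. Storing partial degrees instead of edge variables removes the degree bound. Lemma 1 confines each potential to $4k+1$ values, however large the weights are.

**Proposition 5** *For RSP and RBPM, given a tree decomposition of width $\omega$ of the underlying undirected graph, the $k$-regret problem can be solved in time $(36k+9)^{\omega+1}(n+m)^{O(1)}$. In particular, both problems can be solved to optimality in pseudopolynomial time in graphs of bounded treewidth.*

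**Proof.** In both cases we minimize $u(Q)-\lambda(x)$ over certain sets $Q\subseteq E$ and vectors $x\in\mathbb Z^V$, subject to
$$x(e)\le w^Q_e\quad(e\in E),\qquad|x_v-y_v|\le2k\quad(v\in V).\tag{7}$$
We define the sets $Q$, the function $\lambda$ and the vector $y$ so that two facts hold. Every feasible pair yields a solution whose max regret is at most the value of the pair. Every good $X$ yields a feasible pair of value $R(X)$.

*RSP.* Let $\lambda(x)=x_t-x_s$, and let $y$ be the distance vector under $w^M$. We require the pair (in-degree, out-degree) in $Q$ to be $(0,1)$ at $s$, $(1,0)$ at $t$, and $(0,0)$ or $(1,1)$ elsewhere. Then $Q$ contains an $s$–$t$ path $P$, and $\lambda(x)\le opt(w^Q)$. By (6), the value of the pair is at least $R(P)$. Conversely, a good $X$ together with its distance vector under $w^X$ satisfies (7), because $\rho(X,M)\le2k$. This pair has value $R(X)$.

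*RBPM.* Orient the edges from one color class $V_1$ to the other class $V_2$. Let $Q$ range over the perfect matchings, and let $\lambda(x)=\sum_{v\in V_2}x_v-\sum_{v\in V_1}x_v$. By linear programming duality, $opt(w)$ is the maximum of $\lambda(x)$ subject to $x(e)\le w_e$ for all $e$. So every feasible pair has value at least $R(Q)$. Let $y$ be an integer optimal dual solution for $w^M$.

Let $X$ be good and let $Y$ be optimal for $w^X$. By complementary slackness, $y+\delta$ is dual optimal for $w^X$ if and only if
$$\delta(e)\le w^X_e-y(e)\quad(e\in E),\qquad-\delta(e)\le y(e)-w^X_e\quad(e\in Y).$$
This is a feasible system of difference constraints. Since $y(e)\le w^M_e$, the absolute values of its negative right sides sum to at most
$$\sum_{e\in E}|w^X_e-w^M_e|+\sum_{e\in Y}\bigl(w^M_e-y(e)\bigr)=\rho(X,M)+w^M(Y)-opt(w^M)\le2\rho(X,M)\le4k.$$
Here we used that $Y$ is optimal for a scenario at $\ell_1$-distance $\rho(X,M)$ from $w^M$. The standard solution of the system, given by shortest paths from a new source joined to all vertices at cost 0, therefore lies in $\{-4k,\dots,0\}^V$. Adding $2k$ to every coordinate gives a solution $\delta$ for which $(X,y+\delta)$ satisfies (7) and has value $R(X)$.

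*Dynamic programming.* Use a nice tree decomposition in which each edge is introduced exactly once. For each vertex $v$ of a bag, a state records $x_v$ and the in-degree and out-degree of $v$, each 0 or 1, among the edges chosen so far. The table stores the least cost of a partial solution with that state.

When a vertex is introduced, we try all its potentials, with both degrees 0. When an edge $e$ is introduced, we decide whether $e\in Q$ and check its constraint in (7); if it is chosen, we pay $u_e$ and update the degrees. When a vertex is forgotten, we check its degrees and add its term of $-\lambda(x)$. At a join node, the potentials must agree, and degrees and costs are added. Per vertex, there are $4k+1$ potentials and at most 9 ways of combining degrees, which gives the time bound.

Finally, the minmax regret is at most $n\max_e u_e$. For $k=1+n\max_eu_e$, an optimal solution is good, so the dynamic program returns an optimal solution. For bounded treewidth, a tree decomposition can be found in linear time [3]. □
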